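# Event Times Determine the Shape of a Space-Time Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A space-time Hawkes process on a bounded domain loses the offspring that would fall outside the domain. We show that, through this border effect, the event times alone determine the spatial model, with no location observed. For a convex planar domain and a nonparametric class of kernels that contains the centred truncated Gaussian and power-law kernels, the law of the times determines both the domain and the kernel, up to a similarity. For Gaussian kernels, it determines an arbitrary bounded Borel domain. The conclusion depends on the dimension: in every dimension $d\ge6$, we construct two smooth convex bodies, not similar to each other, that produce the same law of times for every radial kernel.

## 1 Introduction

Earthquakes, crimes and infections are commonly modelled by Hawkes processes, in which each event may trigger others nearby. Siviero, Staerman, Clémençon and Moreau [19] recently extended the temporal inference method of [20] to processes on a compact planar domain, with a constant baseline and finite-support kernels. The border of the domain enters their analysis as the source of a small error in an approximate precomputation.

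The border has another consequence. On a torus, with a separable kernel, deleting the locations would leave an ordinary temporal Hawkes process. On a bounded domain, events near the border have fewer children, and these children tend to lie near the border too. The times therefore retain some trace of the geometry. We ask how much: *can the domain and the spatial kernel be recovered from the event times alone?* In the plane, the answer is yes.

The identifiability results we know for space-time Hawkes processes take the domain as given, and use exact locations [16] or counts in known spatial cells [21]. The closest earlier work lies elsewhere. Our model is a graphon Hawkes process [4], and Hladký, Hng and Limbach [14] proved that the *family tree* of a graphon branching process determines the graphon exactly up to fractional isomorphism. This relation is characterized by tree densities and by colour refinement [9, 11], and is in general much weaker than isomorphism. Here the family tree is hidden, and the main difficulty is to pass from fractional isomorphism to Euclidean congruence.

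For finite point clouds, colour refinement determines the cloud in the plane [8] but not in space [18]. That refinement receives the individual distances as input, whereas ours sees only integrals of an unknown kernel. Like [8], our proof first locates a centre and then fixes angles. The question is also an analogue of Kac's drum problem [15], which has a negative answer in the plane [10]. Positive answers from richer data attached to the heat semigroup appear in [1, 2, 22].

Section 2 sets up the model. Section 3 states the results, and Section 4 applies them to standard kernels. All proofs are in Appendix A.

## 2 Event times of a space-time Hawkes process - model and notation

A *model* $(S,\mu,\kappa,f)$ consists of:

- a bounded Borel set $S\subset\mathbb R^d$ of Lebesgue measure $|S|>0$;
- a baseline $\mu>0$;
- a bounded even spatial kernel $\kappa\ge0$, positive near $0$, with excitation parameter $\alpha=\int\kappa<1$;
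- a probability density $f$ on $(0,\infty)$ with bounded support.

As in [19], the events $(x_n,t_n)$ occur in $S$, with conditional intensity
$$\lambda(x,t)=\mu+\sum_{t_n<t}\kappa(x-x_n)f(t-t_n),\qquad x\in S.$$
We take the stationary version given by the cluster construction [12]. Immigrants arrive at rate $\mu$ on $S\times\mathbb R$. An event $(x,t)$ has a Poisson process of children, with intensity $\mathbf 1_S(y)\kappa(y-x)f(s-t)\,dy\,ds$. The *law of times* is the law of the point process $\{t_n\}$.

Times cannot reveal the position, the orientation or the unit of length. We call two models *similar* if $\tilde f=f$ and, for some $\ell>0$, orthogonal matrix $O$ and vector $x_0$,
$$\tilde S=x_0+\ell OS,\qquad \tilde\mu=\ell^{-d}\mu,\qquad \tilde\kappa(\ell Oz)=\ell^{-d}\kappa(z)\quad(z\in S-S),$$
all up to null sets. The values of $\kappa$ outside $S-S$ do not enter the process. Similar models have the same law of times.

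Throughout, a tilde marks the objects of a second model, and $D_r$ is the open disc of radius $r$ centred at $0$.

## 3 Recovering space from time

### 3.1 The reduction - From event times to colours

**Tree functions.** Put $K\psi(x)=\int_S\kappa(x-y)\psi(y)\,dy$ for $x\in\mathbb R^d$. Let $\mathbb T$ be the set of finite rooted trees, up to isomorphism. If the children of the root of $T$ carry the subtrees $T_1,\dots,T_k$, define recursively $u_T=\prod_i Ku_{T_i}$, an empty product being $1$.

**Colours.** The *colour* of a point $x$ is
$$\Phi(x)=(Ku_T(x))_{T\in\mathbb T}\in[0,1]^{\mathbb T}.$$
The map $\Phi$ is continuous. Let $\eta$ be the law of the colour of a uniform point of $S$.

**Proposition 1.** *Two models have the same law of times if and only if $\mu|S|=\tilde\mu|\tilde S|$, $f=\tilde f$ a.e., and $\eta=\tilde\eta$.*

The proof, in Appendix A.1, uses the finite support of $f$ to recover the law of the family tree. The passage from that law to $\eta$ is a form of the results of [11, 14].

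### 3.2 On identifiability in the plane - main results

**Assumption 1.** *The dimension is $d=2$ and $\kappa(z)=\varphi(|z|^2)\mathbf 1_B(z)$, where:*

- *$B=-B$ is a closed convex neighbourhood of $0$, possibly $\mathbb R^2$;*
- *$\varphi$ is positive, nonconstant and real analytic on an open interval containing $[0,\infty)$;*
- *$z\mapsto\varphi(|z|^2)^{-1/2}$ is convex.*

The profiles $e^{-|z|^2/2\sigma^2}$ and $(1+|z|^2/c)^{-q}$, $q\ge1$, satisfy these conditions.

**Theorem 2.** *Consider two models with compact convex domains, both satisfying Assumption 1. If they have the same law of times, they are similar.*

Here $S,\mu,f,\varphi$ and $B$ are all unknown. No genericity or boundary smoothness is needed. The proof, in Appendix A.2, first finds a colour carried by a single point. Near that point, either all colours are radial, or colours determine positions up to a finite group. Each alternative is then propagated through the domain.

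For the Gaussian kernel, convexity and even connectedness can be dropped.

**Theorem 3.** *Consider two planar models whose spatial kernels are positive multiples of centred isotropic Gaussian densities, with possibly different variances. If they have the same law of times, they are similar.*

See Appendix A.3 for the proof.

### 3.3 On the role of the dimension - a counterexample

For $d\ge6$, write $x=(a,b,w)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{d-6}$ and set
$$F(x)=(|a|^2+|b|^2)^2-8|a\times b|^2,\qquad S_\pm=\{x:|x|^4\pm\varepsilon F(x)\le1\}.$$
The polynomial $F$ is one of Cartan's isoparametric quartics; see [17].

**Theorem 4.** *For small $\varepsilon>0$, the sets $S_+$ and $S_-$ are smooth strictly convex bodies and are not similar. Yet for all $\mu$, all $f$ and all radial $\kappa$, the models $(S_\pm,\mu,\kappa,f)$ have the same law of times.*

The proof is in Appendix A.4.

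## 4 Applications to standard models

**Rectangles with truncated kernels.** The experiments of [19] use a rectangular domain and a Gaussian or inverse power-law kernel truncated to a box. When the kernel is centred, Theorem 2 applies. The times determine the aspect ratio of the rectangle and the bandwidth relative to its size, and they exclude every other convex shape. If the box lies in the interior of $S-S$, they also determine the box and $\alpha$.

**Isospectral domains.** The two drums of [10] have the same area and are not congruent. By Theorem 3, Gaussian Hawkes processes on them never have the same law of times, whatever their parameters.

**Limits of the statements.** Theorem 3 fails for truncated kernels: a domain cannot be distinguished from two distant copies of itself with half the baseline. Theorem 2 needs a nonconstant profile: if $\kappa$ is constant on $S-S$, the times form an ordinary temporal Hawkes process whatever the shape.

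## 5 Conclusion and perspectives

In the plane, the border effect records the domain and the spatial kernel in the law of the event times. From dimension six on, it need not. These are identifiability results, and we claim no estimation rate. They concern separable, centred kernels and a constant baseline, with no excitation from outside $S$. Dimensions three to five remain open, as do connected nonconvex domains with truncated kernels.

## A Technical details

For $x\in S$, let $\Gamma_x$ be the image under $\Phi$ of the measure $\mathbf 1_S(y)\kappa(x-y)\,dy$. The monomials in the coordinates of $\Phi$ are exactly the functions $u_T$. The moments of $\Gamma_x$ are therefore the coordinates of $\Phi(x)$. Moments determine a finite measure on $[0,1]^{\mathbb T}$, which gives:

> **(E)** Two points of the same colour, in the same model or in different models, have the same measure $\Gamma$.

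Given two models, a *colour function* is a pair $(\psi,\tilde\psi)=(q\circ\Phi|_S,\,q\circ\tilde\Phi|_{\tilde S})$ with $q$ real, bounded and Borel. We usually write only $\psi$. Colour functions are stable under algebraic operations and bounded upper limits. By (E), $(K\psi,\tilde K\tilde\psi)$ is again a colour function. If $\eta=\tilde\eta$, then $\psi$ and $\tilde\psi$ have the same law under the uniform measures.

### A.1 Proof of Proposition 1

Let $P_T$ be the law of the set of birth times in a tree $T$, when the root is born at $0$ and the delays along the edges are independent with density $f$.

**Lemma 5.** *The laws $P_T$ of the trees with $n$ vertices are linearly independent.*

*Proof.* Suppose $\sum c_TP_T=0$ nontrivially. Let $T_v$ be the subtree rooted at $v$, and put
$$I_0(T)=\sum_v\operatorname{depth}(v),\qquad I_k(T)=\sum_{\operatorname{depth}(v)=k}|T_v|^2\quad(k\ge1).$$
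Among the trees with $c_T\ne0$, choose $T$ maximizing $(I_0,I_1,\dots)$ lexicographically. Label its vertices $1,\dots,n$ in breadth-first order, listing siblings by nondecreasing $|T_v|$. Both the depth and the parent map $p$ are then nondecreasing.

Let $W$ be the right endpoint of the support of $f$. Let $A$ be the set of configurations $0=t_1<\dots<t_n$ such that $t_i-t_{p(i)-1}>W$ whenever $p(i)\ge2$. Then $P_T(A)>0$. Indeed, draw the delays in the order of the labels. It suffices that the $i$-th delay exceed the previous one and, if $p(i)\ge2$, exceed $W-(t_{p(i)}-t_{p(i)-1})$. At each stage these thresholds are smaller than $W$.

Now suppose $c_{T'}\ne0$ and $P_{T'}(A)>0$. Labelling $T'$ by time gives a parent map $p'$ with $p(i)\le p'(i)<i$. By induction on $i$, the depth of $i$ in $T'$ is at least its depth in $T$. By maximality of $I_0$, the depths agree.

For $i$ of depth at least $k$, let $a_k(i)$ and $a'_k(i)$ be its ancestors at depth $k$ in $T$ and $T'$. Monotonicity of $p$ gives $a_k'\ge a_k$. Assume $a'_j=a_j$ for all $j<k$, which holds for $k=1$. Then $I_j(T')=I_j(T)$ for $j<k$, and $a_k(i)$ and $a'_k(i)$ have the same parent in $T$. Writing $n_v=|T_v|$ and $n'_v=|T'_v|$ for $v$ of depth $k$, we get
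$$\sum_v n_vn'_v=\sum_i n_{a'_k(i)}\ge\sum_i n_{a_k(i)}=\sum_v n_v^2.$$
Hence $\sum_v(n'_v-n_v)^2\le I_k(T')-I_k(T)\le0$. It follows that $\sum_i a'_k(i)=\sum_v v\,n'_v=\sum_i a_k(i)$, so $a'_k=a_k$. By induction $T'=T$. Evaluating the relation on $A$ gives $c_T=0$, a contradiction. ∎

Let $\mathcal T$ be the family tree of an immigrant. The times form a Poisson cluster process with rate $\mu|S|$ and cluster law $\sum_T\mathbb P(\mathcal T=T)P_T$.

The law of an infinitely divisible point process determines its canonical (KLM) measure [7, §10.2], which here is the intensity of the Poisson process of clusters. Each cluster starts with its immigrant, so this measure gives $\mu|S|$ and the cluster law. The clusters of size two give $f$. Lemma 5 then gives the law of $\mathcal T$. By the factorial moment formula for Poisson processes, the expected number of root-preserving embeddings of $T$ in $\mathcal T$ is $|S|^{-1}\int_Su_T$. These numbers are the moments of $\eta$.

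Conversely, the colours of the children of an event at $x$ form a Poisson process of intensity $\Gamma_x$. By (E), colours branch by a mechanism that does not depend on the model. So $\eta$ determines the law of $\mathcal T$, which together with $\mu|S|$ and $f$ determines the law of times. ∎

### A.2 Proof of Theorem 2

Rescale the second model so that $|\tilde S|=|S|$. By Proposition 1, $\mu=\tilde\mu$, $f=\tilde f$ and $\eta=\tilde\eta$.

Put $H(z)=\varphi(|z|^2)$. Assumption 1 implies that $\varphi$ is strictly decreasing on $[0,\infty)$ and that $H(z)=O(|z|^{-2})$. So $\varphi$ is not a polynomial, and each $\varphi^{(m)}$ has isolated zeros.

Moreover, *distinct translates of $H$ are linearly independent on every set of positive area.* Indeed, a relation extends to $\mathbb R^2$ by analyticity. Since $H\in L^2$, its Fourier transform gives an exponential sum that vanishes on a set of positive area, and so has zero coefficients.

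**Step 1: a colour carried by a single point.** We use the Borell–Brascamp–Lieb inequality [5, 6] in this form: if $Q\ge0$ on $\mathbb R^2\times\mathbb R^2$ and $Q^{-1/2}$ is convex, with $0^{-1/2}=\infty$, then $x\mapsto\int Q(x,y)\,dy$ has convex superlevel sets.

Let $C_0=S$, and define
$$v_n=\frac{K\mathbf 1_{C_n}}{|C_n|},\qquad C_{n+1}=\{x\in C_n:v_n(x)\ge\max_{C_n}v_n-\delta_n\},$$
with $0<\delta_n\le2^{-n}$. Do the same in the second model, with the same $\delta_n$. By induction, $C_n$ and $\tilde C_n$ are compact convex sets with interior, and $\mathbf 1_{C_n}$ and $v_n$ are colour functions. The areas and the maxima agree in the two models because the laws do.

If $C_n-C_n\subset B$, then $v_n$ coincides on $C_n$ with $H*\mathbf 1_{C_n}/|C_n|$. This function vanishes at infinity. It has no critical point outside $\operatorname{int}C_n$, as one sees by differentiating across a separating line. So all its maximizers lie in $\operatorname{int}C_n$. In this case we take $\delta_n$ so small that $C_{n+1}\subset\operatorname{int}C_n$, and likewise in the second model.

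We claim that $C=\bigcap C_n$ is a single point. Suppose not. Along a subsequence, the uniform laws on $C_n$ converge to a law $\nu$ on $C$. If $C$ has interior, $\nu$ is uniform on $C$. Otherwise $C$ is a segment of length $\ell>0$, and $\nu$ has no atom. This is because the projection of the uniform law on $C_n$ onto the line of $C$ has a density concave on its support, hence bounded by $2/\ell$.

Let $Y,Y'$ be independent with law $\nu$, and put $Z=Y-Y'$. The set $\partial B$ has zero area and meets each line through $0$ at most twice. So in both cases $x-Y$ and $sZ$ almost surely avoid $\partial B$, for each $x\in C$ and $s>0$. Consequently $v_n(x_n)\to\mathbb E\kappa(x-Y)$ whenever $x_n\to x\in C$. The oscillation of $v_n$ on $C$ is at most $\delta_n$, so this limit is a constant, equal to $\bar v=\mathbb E\kappa(Z)$. By compactness, $\sup_{C_n}|v_n-\bar v|\to0$.

Place the origin in $C$ and let $0<s<1$. Expand the left side of
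$$\iint_{(C_n\setminus sC_n)^2}\kappa(x-y)\,dx\,dy\le\kappa(0)(1-s^2)^2|C_n|^2,$$
divide by $|C_n|^2$ and pass to the limit. This gives $\bar v-2s^2\bar v+s^4\,\mathbb E\kappa(sZ)\le\kappa(0)(1-s^2)^2$, and hence
$$s^4\,\mathbb E[\kappa(sZ)-\kappa(Z)]\le\kappa(0)(1-s^2)^2.$$
But $\kappa(sZ)\ge\kappa(Z)$, and $Z$ charges every punctured neighbourhood of $0$. Fatou's lemma therefore yields the contradiction
$$\liminf_{s\uparrow1}\frac{\mathbb E[\kappa(sZ)-\kappa(Z)]}{1-s}\ge\mathbb E\big[-2|Z|^2\varphi'(|Z|^2)\mathbf 1_B(Z)\big]>0.$$

Thus $C_n$ and $\tilde C_n$ shrink to points. By the choice of $\delta_n$, these points are interior to $S$ and $\tilde S$. Translate both to the origin.

**Step 2: the profile.** Choose $\varepsilon>0$ with $D_{2\varepsilon}\subset S\cap\tilde S\cap B\cap\tilde B$, and put $D=D_\varepsilon$. The colour function $w=\limsup v_n$ satisfies $H\mathbf 1_{\operatorname{int}B}\le w\le H$. Therefore
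$$\{w>\varphi(r^2)\}=S\cap D_r\qquad\text{whenever }D_r\subset B.\tag{1}$$
For $r<\varepsilon$, the number $\varphi(r^2)$ is thus the value at $\pi r^2$ of the decreasing rearrangement of $w$. As $w$ and $\tilde w$ have the same law, $\varphi=\tilde\varphi$ on $[0,\varepsilon^2)$, and so on $[0,\infty)$. By (1), every bounded radial Borel function vanishing outside $D$, taken in both models, is a colour function.

**Step 3: the angle.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\psi_n(r)$ be the $n$-th Fourier coefficient of $\theta\mapsto\psi(re^{i\theta})$. Step 5 treats the case where all colour functions are a.e. radial on $D$ in both models. Otherwise, let $m\ge1$ be minimal such that, for some colour function, $\psi_m$ or $\tilde\psi_m$ is not a.e. zero on $(0,\varepsilon)$.

Integrating against radial colour functions shows that $\psi_0=\tilde\psi_0$ a.e. on $(0,\varepsilon)$. Replace $\psi$ by $\chi(|x|)(\psi(x)-\psi_0(|x|))$, with $\chi$ bounded and vanishing outside $(0,\varepsilon)$. In both models, this colour function has no angular mode $|n|<m$. The same holds for the smooth function $H*\psi$, which equals $K\psi$ on $D$. Its Taylor expansion is therefore
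$$K\psi(x)=\operatorname{Re}(\beta x^m)+O(|x|^{m+1}),\qquad\beta=\frac{2(-1)^m}{m!}\int\bar y^m\varphi^{(m)}(|y|^2)\psi(y)\,dy.$$
Since $\varphi^{(m)}$ has isolated zeros, we can choose $\chi$ so that $(\beta,\tilde\beta)\ne(0,0)$.

For $x\in D$, expand $H(x-y)$ to order $m$ in $(y,\bar y)$. Only the terms $y^m$ and $\bar y^m$ survive integration against $\mathbf 1_{D_\delta}K\psi$, and the coefficient of $y^m$ is $(-\bar x)^m\varphi^{(m)}(|x|^2)/m!$. Hence
$$\lim_{\delta\to0}\delta^{-2m-2}K(\mathbf 1_{D_\delta}K\psi)(x)=\frac{(-1)^m\pi}{(m+1)!}\,\varphi^{(m)}(|x|^2)\operatorname{Re}(\beta x^m).$$
The right side, multiplied by $\mathbf 1_D$, is thus a colour function, with $\tilde\beta$ in place of $\beta$ in the second model. Comparing second moments gives $|\beta|=|\tilde\beta|$. Rotate the models so that $\beta=\tilde\beta>0$.

Let $G$ be the finite group generated by $x\mapsto\bar x$ and $x\mapsto e^{2\pi i/m}x$. Call a colour *good* if all the points of $S$ and $\tilde S$ carrying it lie in one $G$-orbit. The colours that are not good form a $\sigma$-compact set, so the good ones form a Borel set. The functions $|x|$ and $\operatorname{Re}x^m$ separate orbits. Hence almost every point of $D$ has a good colour, in both models.

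**Step 4: propagation.** For a Borel set $\mathcal Z$ of good colours, put $S_{\mathcal Z}=S\cap\Phi^{-1}(\mathcal Z)$. Let $y\in S$ and $\tilde y\in\tilde S$ have the same colour. A good colour determines the orbit, so (E) shows that the measures $\mathbf 1_{S_{\mathcal Z}}(x)\kappa(x-y)\,dx$ and $\mathbf 1_{\tilde S_{\mathcal Z}}(x)\tilde\kappa(x-\tilde y)\,dx$ have the same $G$-average. That is, for a.e. $x$,
$$\sum_{g\in G}\mathbf 1_{S_{\mathcal Z}\cap(y+B)}(gx)H(x-g^{-1}y)=\sum_{g\in G}\mathbf 1_{\tilde S_{\mathcal Z}\cap(\tilde y+\tilde B)}(gx)H(x-g^{-1}\tilde y).$$
The indicators are constant on each cell of a finite Borel partition. Independence of the translates of $H$ then gives, for a.e. $x$, an identity between atomic measures:
$$\sum_{g\in G}\mathbf 1_{S_{\mathcal Z}\cap(y+B)}(gx)\,\delta_{g^{-1}y}=\sum_{g\in G}\mathbf 1_{\tilde S_{\mathcal Z}\cap(\tilde y+\tilde B)}(gx)\,\delta_{g^{-1}\tilde y}.\tag{2}$$
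The same holds when both points are taken from one model.

We twice use the following consequence of connectedness. Let $A\subset S$ have positive area, and suppose $A$ contains almost all of $S\cap(y+B)$ for a.e. $y\in A$. Then the support of $\mathbf 1_A\,dx$ is open and closed in $S$, and $A$ has full measure in $S$.

First let $\mathcal Z$ be the set of all good colours. If $|S_{\mathcal Z}\cap(y+B)|>0$, then (2) forces every point with the colour of $y$ into $Gy$, so $y\in S_{\mathcal Z}$. Hence $S_{\mathcal Z}$ has full measure. Applying the same implication once more gives $S_{\mathcal Z}=S$. Likewise $\tilde S_{\mathcal Z}=\tilde S$.

Both $\Phi(S)$ and $\tilde\Phi(\tilde S)$ equal the support of $\eta$. So $S$ is covered by the closed sets
$$A_g=\{y\in S:gy\in\tilde S,\ \tilde\Phi(gy)=\Phi(y)\},\qquad g\in G.$$
One of them has positive area. After applying $g^{-1}$ to the second model, we may assume it is $A=A_{\mathrm{id}}$. For $y\in A$ with trivial stabilizer, take $\tilde y=y$ in (2) and compare the masses at $y$. For every Borel $\mathcal Z$, this gives
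$$S_{\mathcal Z}\cap(y+B)=\tilde S_{\mathcal Z}\cap(y+\tilde B)\quad\text{up to a null set}.\tag{3}$$
Letting $\mathcal Z$ run through a countable base shows that almost all of $S\cap(y+B)$ lies in $A$. Thus $A=S$, so $S\subset\tilde S$. The areas are equal, so $S=\tilde S$.

Finally, take for $\mathcal Z$ the whole colour space in (3) and integrate over $y$. We obtain $\int_{B\triangle\tilde B}|S\cap(S-z)|\,dz=0$. Hence $\kappa=\tilde\kappa$ a.e. on $S-S$.

**Step 5: the radial case.** We show that $S$ is a disc. Let $R\ge\varepsilon$ be maximal such that $D_R\subset S$ and each centred circle of radius $r<R$ is exactly one colour class of $S$.

For $s<R$, the function $K\mathbf 1_{D_s}(x)=\int_{x+D_s}\kappa$ is radial on $D_R$. So for any rotation $O$, the function $\xi=\kappa-\kappa\circ O$ has zero integral on $x+D_s$ whenever $|x|<R$ and $s<R$. This forces $\xi=0$ a.e. on $D_{2R}$, by a classical argument [13, Ch. I]. After mollifying and slightly shrinking the range of $x$, we may assume $\xi$ smooth. Differentiating in $s$ and in $x_j$ shows that $z_j\xi(z)$ also has zero integrals on these discs. By induction so does every polynomial multiple of $\xi$, so $\xi$ vanishes on them.

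By convexity of $B$, one of two cases holds:

- (i) $B\supset D_{R+2\delta}$ for some $\delta\in(0,R)$;
- (ii) $B$ is a centred disc of radius $b\le R$, in which case we put $\delta=b/2$.

In both cases, $\mathbf 1_{S\cap D_r}$ is a function of the colour for $r<R+\delta$. In case (i) this is (1). In case (ii), for $r>R$, it follows from $S\cap D_r=S\cap\{K\mathbf 1_{D_{r-b}}>0\}$.

Let $R<r<R+\delta$. Let $s<\delta$ in case (i) and $s<R$ in case (ii). Then $\kappa(se^{i\theta}-re^{i\theta'})$ depends on the angles only through $\theta-\theta'$; call its Fourier coefficients $k_n(s,r)$. Let $\psi$ be a colour function, extended by zero outside $S$. For every bounded radial $\chi$ vanishing outside the annulus $R<|y|<R+\delta$, the function $K(\chi\psi)$ is radial on $D_R$. So for $n\ge1$ and a.e. $r$,
$$k_n(s,r)\,\psi_n(r)=0\quad\text{for all admissible rational }s.$$
In case (i), $k_n(s,r)=(-rs)^n\varphi^{(n)}(r^2)/n!+O(s^{n+1})$ as $s\to0$. In case (ii), $k_n(s,r)>0$ when $s$ slightly exceeds $r-b$, because only a short arc around $\theta=\theta'$ contributes. In both cases $\psi_n(r)=0$ a.e., so $\psi$ is a.e. radial on the annulus.

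Taking $\psi=\mathbf 1_S$, we find that either $S=\overline{D_R}$ or $S$ contains a larger centred disc. In the latter case, taking for $\psi$ the coordinates of $\Phi$ contradicts the maximality of $R$.

So $S=\overline{D_R}$, and $\kappa=H\mathbf 1_{D_b}$ a.e. on $D_{2R}$ for some $b\in(0,2R]$. The same holds in the second model, with the same $R$ because the areas agree. The quantity $\int_SK1$ is common to the two models and strictly increasing in $b$. Hence $b=\tilde b$. ∎

### A.3 Proof of Theorem 3

Rescale both models so that their kernels are multiples of $H(z)=e^{-|z|^2/2}$. By Proposition 1, $\eta=\tilde\eta$. The coordinates of $\Phi$ are positive, real analytic on $\mathbb R^2$, and vanish at infinity. The coordinate $u=K1$ satisfies
$$\log u(x)\sim-|x|^2/2\qquad(|x|\to\infty).\tag{4}$$

It suffices to find an isometry $\tau$ with $u=\tilde u\circ\tau$. The Fourier transform then gives $\kappa(0)\mathbf 1_S=\tilde\kappa(0)\mathbf 1_{\tau^{-1}\tilde S}$ a.e., and Proposition 1 identifies $\mu$ and $f$.

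**Step 1: colours of rank two.** Suppose that in one model, say the first, a pair $\Psi$ of coordinates of $\Phi$ has a Jacobian that is not identically zero. Let $\tilde\Psi$ be the corresponding pair in the second model. Their common law is absolutely continuous. By Sard's theorem, its support contains a nonzero regular value of both maps. Over a small disc $V$ around this value, $\Psi$ and $\tilde\Psi$ have finitely many analytic inverse branches $y_j$ and $\tilde y_l$.

On some subset of $V$ of positive area, the index sets $J=\{j:y_j(c)\in S\}$ and $L=\{l:\tilde y_l(c)\in\tilde S\}$ are constant and nonempty. Also, almost every point of $S$ shares its colour with a point of $\tilde S$. We can therefore choose branches $j_0,l_0$, and put $U=y_{j_0}(V)$ and $\tau=\tilde y_{l_0}\circ\Psi$, so that $x\in S$ and $\tau(x)\in\tilde S$ have the same colour for a set of $x\in U$ of positive area. By analyticity, $u=\tilde u\circ\tau$ on $U$.

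Apply (E) to these pairs of points, and compare the densities of the two chosen coordinates:
$$\sum_{j\in J}b_j(c)H(x-y_j(c))=\sum_{l\in L}\tilde b_l(c)H(\tau(x)-\tilde y_l(c)),\tag{5}$$
where $b_j=\kappa(0)|\det Dy_j|>0$. By analyticity, (5) holds on all of $U\times V$.

Let $\mathbb F$ be the field generated by the analytic functions of $x\in U$ alone and those of $c\in V$ alone. It is stable under partial derivatives. Exponentials $e^{P_i}$ with $P_i\in\mathbb F$, no two of which have their ratio in $\mathbb F$, are linearly independent over $\mathbb F$. To see this, divide a shortest relation by its first term and differentiate. The result is shorter, hence trivial, so the ratios of the terms are constant.

Now (5) is a relation over $\mathbb F$ between the functions $e^{x\cdot y_j(c)}$ and $e^{\tau(x)\cdot\tilde y_l(c)}$, with positive coefficients on each side. Terms on one side cannot cancel each other. So for some $j$ and $l$,
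$$e^P\in\mathbb F,\qquad P(x,c)=x\cdot y_j(c)-\tau(x)\cdot\tilde y_l(c).$$
For $c$ in a suitable smaller disc, all the functions $P(\cdot,c)$ and $e^{P(\cdot,c)}$ then lie in one field finitely generated over $\mathbb R$.

Ax's theorem [3] states that if analytic functions $P_1,\dots,P_N$ on a connected open set are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(P_1,\dots,P_N,e^{P_1},\dots,e^{P_N})$ has transcendence degree at least $N+1$ over $\mathbb R$. So the functions $P(\cdot,c)$, modulo constants, span a finite-dimensional $\mathbb Q$-vector space, which is countable. By continuity, $\nabla_xP(x,c)$ does not depend on $c$. Hence $Dy_j(c)=D\tau(x)^{\top}D\tilde y_l(c)$, and $D\tau$ is constant.

Thus $\tau$ is affine and $u=\tilde u\circ\tau$ on $\mathbb R^2$. By (4), $\tau$ is an isometry.

**Step 2: colours of rank one are radial.** Otherwise, in each model, the gradients of the coordinates of $\Phi$ are everywhere parallel. Let $E\subset S$ be the preimage of a Borel set of colours, with $|E|>0$. Polynomials are dense in $L^1(\eta)$, so $\nabla K\mathbf 1_E\wedge\nabla u=0$ on $\mathbb R^2$.

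We have $\nabla\log K\mathbf 1_E(x)=m_E(x)-x$, where $m_E(x)$ is a weighted mean of points of $E$. Parallelism gives $x\wedge(m_E-m_S)=-m_E\wedge m_S$. So the angular derivative of $\log(K\mathbf 1_E/u)$ is bounded on $\mathbb R^2$.

Put $e_\theta=(\cos\theta,\sin\theta)$ and $\sigma_E(\theta)=\operatorname{ess\,sup}_{y\in E}y\cdot e_\theta$. As $r\to\infty$,
$$r^{-1}\log(K\mathbf 1_E/u)(re_\theta)\to\sigma_E(\theta)-\sigma_S(\theta).$$
Therefore $\sigma_S-\sigma_E$ is a constant, which we call $t_E$.

Restrict $\theta$ to the angles at which $\sigma_S$ is differentiable; this excludes countably many. Put $p(\theta)=\sigma_S(\theta)e_\theta+\sigma_S'(\theta)e_\theta^\perp$. Then $p(\theta)-t_Ee_\theta$ is the unique maximizer of $y\cdot e_\theta$ on the support of $\mathbf 1_E\,dy$.

For $\gamma$ in the support of the law of $u$, take $E=S\cap\{|u-\gamma|<1/k\}$ and let $k\to\infty$. We obtain a number $t(\gamma)$ such that $u(p(\theta)-t(\gamma)e_\theta)=\gamma$ for all $\theta$. The law of $u$ has no atom, so there are uncountably many values $t(\gamma)$. The analytic function
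$$\zeta(t)=u(p(\theta)-te_\theta),\qquad t\in\mathbb R,$$
is therefore independent of $\theta$.

For fixed $t<0$, the points $p(\theta)-te_\theta$ are distinct and depend continuously on $\theta$. They lie on the $C^1$ boundary of the convex body with support function $\sigma_S+|t|$, with normal $e_\theta$. As $u$ is constant on them, $\nabla u$ is parallel to $e_\theta$ there. By analyticity, this holds along the whole line $p(\theta)+\mathbb Re_\theta$.

Where two nonparallel such lines cross, $\nabla u=0$. The parameters of the crossing point on both lines are then zeros of $\zeta'$, and these zeros are countable. Fixing one line, we find uncountably many $\theta$ whose lines cross it at the same point $x_0$, with the same parameter $t_0$. For these $\theta$, we have $u(x_0+re_\theta)=\zeta(t_0-r)$. By analyticity, $u$ is radial about $x_0$. By the Fourier transform, so is $\mathbf 1_S$, up to a null set. The same holds in the second model.

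**Step 3: two radial models.** Centre both models at $0$, and regard $u$ and $\tilde u$ as even analytic functions of $r\in\mathbb R$. By (4), neither is periodic.

Repeat the derivation of (5) with $u$ in place of $\Psi$, using inverse branches $r_j(c)>0$ and $\tilde r_l(c)>0$. Integration over circles produces the modified Bessel function $I_0$:
$$e^{-z^2/2}\sum_{j\in J}b_j(c)I_0(zr_j(c))=e^{-\tilde z^2/2}\sum_{l\in L}\tilde b_l(c)I_0(\tilde z\tilde r_l(c)).\tag{6}$$
Here $z$ and $\tilde z$ are the radii of any two points of equal colour. By analytic continuation, (6) holds for all $c$ in a complex disc $V$, on which the branches, their derivatives and the weights do not vanish.

The pairs $(z,\tilde z)\in\mathbb C^2$ satisfying (6) for all $c\in V$ form an infinite closed analytic set. Compact analytic subsets of $\mathbb C^2$ are finite, so this set is unbounded. By symmetry, we may take a sequence in it with $|z_n|\to\infty$, $|\tilde z_n|\le|z_n|$, $z_n/|z_n|\to\omega$ and $\tilde z_n/z_n\to\lambda$.

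No two of the functions $\pm r_j$ differ by a constant, since otherwise the even function $u$ would be periodic. So on a smaller disc, one of the functions $\operatorname{Re}(\pm\omega r_j)$ is positive and strictly exceeds all the others. Recall that $I_0$ is even, that $|I_0(s)|\le e^{|\operatorname{Re}s|}$, and that $I_0(s)\sim e^s/\sqrt{2\pi s}$ in closed subsectors of $\{\operatorname{Re}s>0\}$. The left sum in (6) is thus $z_n^{-1/2}e^{\pm z_nr_j(c)}$ times a holomorphic function converging uniformly to a nonvanishing limit. Its logarithmic derivative in $c$ is $\pm z_nr_j'(c)+O(1)$.

Suppose $\tilde z_n$ had a finite limit point $\tilde z_\infty$. Factor the largest possible power of $\tilde z-\tilde z_\infty$ out of the right sum. Along the corresponding subsequence, the logarithmic derivative of that sum would stay bounded at a generic $c$, a contradiction.

So $|\tilde z_n|\to\infty$. After a further extraction, the same asymptotics apply to the right sum, and we get $r_j'=\pm\lambda\tilde r_l'$ for some $l$. This identity extends to $V$. Restricting to real $c$ and integrating, we find real $\lambda_1\ne0$ and $\beta$ with $\tilde u(r)=u(\lambda_1r+\beta)$ on an interval, hence on $\mathbb R$. By (4), $|\lambda_1|=1$. Both functions are even and not periodic, so $\beta=0$. Thus $u=\tilde u$. ∎

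### A.4 Proof of Theorem 4

For small $\varepsilon$, the homogeneous quartics $|x|^4\pm\varepsilon F$ have positive definite Hessians away from $0$. So $S_\pm$ are smooth and strictly convex.

**Equality of the laws.** Put $\rho=|a|^2+|b|^2$ and $Q=|a\times b|^2$, so that $F=\rho^2-8Q$. Direct differentiation gives $\Delta Q=4\rho$, $|\nabla Q|^2=4\rho Q$ and $\nabla\rho\cdot\nabla Q=8Q$. It follows that
$$\Delta\rho=12,\quad|\nabla\rho|^2=4\rho,\quad\Delta F=0,\quad\nabla\rho\cdot\nabla F=8F,\quad|\nabla F|^2=16\rho^3.$$
These identities are unchanged when $F$ is replaced by $-F$. Let $\pi_\pm=(\rho,\pm F,w)$. By the chain rule, for every polynomial $q$ there is a polynomial $q_1$, the same for both signs, with $\Delta(q\circ\pi_\pm)=q_1\circ\pi_\pm$.

By Pizzetti's formula, the mean of a polynomial $p$ over the sphere of centre $x$ and radius $r$ is a finite sum $\sum_kc_{k,d}\,r^{2k}\Delta^kp(x)$, with universal coefficients. Hence the law of $\pi_\pm$ on this sphere depends only on $r$ and $\pi_\pm(x)$, and not on the sign.

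We have $S_\pm=\pi_\pm^{-1}(\Omega)$ for one set $\Omega$, and $\kappa$ is radial. By induction on $T$, the function $Ku_T$ is therefore the same function of $\pi_\pm$ in both models. Taking $x=0$ and integrating in $r$ shows that $\pi_+$ and $\pi_-$ send Lebesgue measure to the same measure. So $|S_+|=|S_-|$ and the colour laws agree. Proposition 1 gives the equality of the laws of times.

**The bodies are not similar.** A similarity from $S_+$ to $S_-$ would fix the centre of symmetry $0$, and would match the boundary points closest to $0$. On the unit sphere, $F$ ranges over $[-1,1]$.

- For $S_+$, the closest points have the directions with $F=1$, that is, $w=0$ and $a\times b=0$. This set is homeomorphic to $(\mathbb S^1\times\mathbb S^2)/\{\pm1\}$, whose fundamental group is infinite.
- For $S_-$, they have the directions with $F=-1$, that is, $w=0$, $a\perp b$ and $|a|=|b|$. This set is homeomorphic to $SO(3)$, whose fundamental group has order two.

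The two sets are not homeomorphic, so no such similarity exists. ∎
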